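# How Much Data Can Concept Annotations Save? Tight Bounds for Halfspace Concepts with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much any learner can gain from being shown the concepts behind its labels. Koh et al. (2020) compared two least-squares estimators in a linear model, where the gain from noiseless concepts grows without bound with the input dimension $d$. We study binary concepts. In our model, inputs are Gaussian, the $k$ concepts are orthogonal halfspaces annotated without error, and each of $n$ labels is a known $[-1,1]$-valued function of the concepts (the *head*) plus Gaussian noise of variance $\sigma^2\ge1$. For $d\ge 64k\log n$, we give a formula for the minimax error that covers every head and every number of annotations per concept. It is tight up to universal constant factors in the error and in $n$. For heads of constant variance, annotations reduce the error by a factor of at most $O(\sigma^2k\log k)$, however large $d$ is, and we construct a head that attains this factor. With full annotation, the independent bottleneck is optimal up to a constant for every head. With partial annotation, it can lose a factor of order $k$.

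## 1. Introduction

Imagine an ornithologist who is assembling a training set. For each photograph she can record only the final label, or she can also mark the wing color, the beak shape, and a hundred other attributes. How many photographs does the extra work replace? Which attributes deserve it? Would a better training method get more out of the same annotations?

Concept bottleneck models (Koh et al., 2020) use such annotations by predicting the concepts from the input and the label from the concepts. Koh et al. observed that this can save data, and they asked when and why it does. Their Proposition 1 treats Gaussian inputs, real-valued linear concepts, and a linear head. It bounds the asymptotic ratio of the excess errors of an independent bottleneck and a standard model by

$$\frac{\frac kd\sigma_Y^2+\sigma_C^2}{\sigma_Y^2+\sigma_C^2},$$

where $\sigma_C^2$ and $\sigma_Y^2$ are the concept and label noise variances. For noiseless concepts, this is a gain of $d/k$.

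That analysis compares two particular estimators. It does not cover binary concepts or nonlinear heads, both of which appear in their experiments, and it assumes that concept annotations are as plentiful as labels. In this paper, we keep their Gaussian inputs and orthonormal concept directions. We make the concepts binary and allow any bounded head, any annotation budget, and any learner.

**Contributions.** We assume exact annotations, a known head $f$ with values in $[-1,1]$, label noise of variance $\sigma^2\geq1$, and $d\ge64k\log n$. Theorem 1 gives matching lower and upper bounds on the minimax error, in terms of a $k$-variable optimization problem built from the Fourier spectrum of $f$. Its constants do not depend on $k$ or $f$. It has four consequences.

1. With full annotation, the minimax error is of the order of the noise sensitivity of $f$ at rate $\min\{1,d/n\}$. The independent bottleneck attains it, so no other training method or side channel can gain more than a constant factor.
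2. For large samples, the ratio of the minimax errors with and without annotations is of order $\mathrm{Inf}(f)/(k\sigma^2)$, where $\mathrm{Inf}(f)$ is the total influence of the head.
3. The gain from annotation is at most of order $\sigma^2k\log(2k)/\mathrm{Var}(f)$, and a head of variance one attains this order. The gain of $d/k$ in the linear model therefore does not carry over to binary concepts.
4. With partial annotation, a learner that fits the concept directions to both annotations and labels can gain a factor of order $k$. This gain holds simultaneously over standard models and over independent and sequential bottlenecks with linear concept logits.

## 2. Related work

**Theory of concept supervision.** The closest result is Proposition 1 of Koh et al. (2020). Karlsson et al. (2022) prove that intermediate observations improve least squares in linear Gaussian dynamical systems. Hayashi and Sawada (2023) compute the asymptotic Bayesian generalization error of linear networks with concept bottlenecks. These analyses concern linear models. Debole et al. (2026) study small annotation budgets experimentally.

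**Learning functions of halfspaces.** For one halfspace and spherically symmetric inputs, the optimal error is of order $d/n$ (Long, 1995, 2003). For a fixed function of $k$ halfspaces, counting arguments bound the VC dimension by $O(kd\log k)$ (Baum and Haussler, 1989), but they do not distinguish between heads. General minimax theory expresses rates through metric entropy (Birgé, 1983; Yang and Barron, 1999), which must then be computed for each class.

**Statistical mechanics.** Our formula balances error against entropy, as is familiar from the statistical mechanics of learning (Haussler et al., 1996). For networks trained on labels alone, replica calculations anticipated both the $kd\log k$ sample threshold of parity (Opper, 1994) and a late-stage error of order $kd/n$ (Schottky, 1995). Aubin et al. (2018) derive exact limits for fixed $k$ as $n$ and $d$ grow proportionally. We give up exact constants in return for finite-sample bounds that are uniform over $k$, the head, and the annotation budget. We know of no earlier matching bounds with this uniformity, even for learning without annotations.

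**Noise sensitivity.** The idea that the noise sensitivity of an outer function governs the difficulty of a composition comes from hardness amplification (O'Donnell, 2004). There the inner functions act on separate inputs. Here they share one input, and a learner may correlate its errors across concepts. Lemma 2 shows that such correlations help by at most a constant factor.

## 3. Setup

Let $B=(b_1,\dots,b_k)\in\mathbb R^{d\times k}$ be unknown, with $B^\top B=I_k$. An example is generated by

$$X\sim N(0,I_d),\qquad C_j=\operatorname{sign}\langle b_j,X\rangle,\qquad Y=f(C)+\sigma\xi,$$

where $\xi\sim N(0,1)$ is independent of $X$. The head $f:\{\pm1\}^k\to[-1,1]$ and the noise level $\sigma\ge1$ are known to the learner. For $W\in\mathbb R^{d\times k}$, write $F_W(x)=f(\operatorname{sign}(W^\top x))$.

The learner receives $n$ independent pairs $(X_i,Y_i)$. It also sees concept $j$ on the first $m_j\le n$ examples. The *minimax excess error* is

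$$R(n,m)=\inf_{\widetilde F}\ \sup_B\ \mathbb E\|\widetilde F-F_B\|^2,$$

where the norm is that of $L^2(N(0,I_d))$ and the infimum is over all randomized learners. We write $R_{\rm std}$ when every $m_j=0$, and $R_{\rm full}$ when every $m_j=n$.

Throughout, we assume

$$n\ge3,\qquad d\ge64\,k\log n. \tag{1}$$

Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

**The independent bottleneck.** For each concept $j$, find the shortest vector $w$ with $C_{ij}\langle w,X_i\rangle\ge1$ on all annotated examples, and normalize it to a unit vector $\bar w_j$. If there are no annotations, take a uniformly random unit vector. The independent bottleneck predicts with $F_{\bar W}$.

**Sensitivity of the head.** Expand $f(c)=\sum_{T\subseteq[k]}\hat f(T)\chi_T(c)$, where $\chi_T(c)=\prod_{j\in T}c_j$. The influence of concept $j$ is $\mathrm{Inf}_j=\sum_{T\ni j}\hat f(T)^2\le1$, and $\mathrm{Inf}(f)=\sum_j\mathrm{Inf}_j$. For $\delta\in[0,\infty)^k$, let $\delta(T)=\sum_{j\in T}\delta_j$ and

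$$\Psi(\delta)=\sum_{T\subseteq[k]}\hat f(T)^2\min\{1,\delta(T)\}.$$

The function $\Psi$ is nondecreasing in each coordinate, and $\Psi(a\delta)\le a\Psi(\delta)$ for $a\ge1$. Also $\Psi(\delta)\le\sum_j\delta_j\mathrm{Inf}_j$, with equality when $\sum_j\delta_j\le1$.

The noise sensitivity of $f$ at rate $\eta\in[0,1]$ is

$$\mathrm{NS}_f(\eta)=\sum_T\hat f(T)^2\big(1-(1-\eta)^{|T|}\big).$$

This is half the mean squared change in $f$ when each concept is resampled with probability $\eta$. It lies between $(1-1/e)\Psi(\eta\mathbf 1)$ and $\Psi(\eta\mathbf 1)$.

**Classification.** Let $p_a$ be the density of a label with mean $a$. Our proofs use the label distribution only through

$$\mathrm{KL}(p_a\|p_b)\le\frac{2(a-b)^2}{\sigma^2},\qquad \int\sqrt{p_ap_b}\le\exp\Big(-\frac{(a-b)^2}{8\sigma^2}\Big). \tag{2}$$

Both inequalities also hold, with $\sigma=1$, for labels in $\{\pm1\}$ whose means lie in $[-\frac12,\frac12]$. Theorem 1 therefore also covers binary labels with $\mathbb E[Y\mid C]=f(C)$ and $|f|\le\frac12$.

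## 4. Minimax error under an annotation budget

Set

$$u_j=\min\{1,d/m_j\},\qquad \tau=\sigma^2d/n,$$

with $d/0=\infty$. For $\theta>0$, consider the problem

$$\text{minimize}\quad \Psi(\delta)+\theta\sum_{j=1}^k\log\frac{u_j}{\delta_j}\qquad\text{subject to}\quad 0<\delta_j\le u_j. \tag{3}$$

A minimizer exists because the objective is continuous and diverges as any $\delta_j\to0$. Let $S(\theta)$ be the value of $\Psi$ at a minimizer. If there are several minimizers, our statements hold for every choice.

**Theorem 1 (Minimax error for every head and budget).** *There are universal constants $\kappa>0$ and $A\ge1$ such that, in the model of Section 3 and under (1), for every head and all $m_1,\dots,m_k\le n$,*

$$\kappa\,S(\tau/64)\ \le\ R(n,m)\ \le\ 520\,S(A\tau).$$

One can read $\delta_j$ as the error rate to which concept $j$ is learned. Annotations alone give the rate $u_j$. Improving it to $\delta_j$ takes about $d\log(u_j/\delta_j)$ further nats, and the labels supply these only if the improvement matters enough to $f$. The two bounds differ by a constant factor in the error and a constant factor in $n$. We keep the second factor explicit because $S$ can jump as $\theta$ varies.

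The proof is in Appendix A. Its main step shows that any predictor based on a subspace $V$ has error $\gtrsim\Psi(\gamma)$, where $\gamma_j$ is the distance from $b_j$ to $V$. For the lower bound, we give the learner extra annotations until it knows each concept to the accuracy prescribed by (3). The labels then carry little further information, and optimality in (3) prevents that information from removing most of the error. For the upper bound, we start from the independent bottleneck and use the labels to refit exactly those concepts with $\delta_j<u_j$.

## 5. Bottleneck vs. standard models

The corollaries in this section and the next are under the assumptions of Theorem 1. They are proved in Appendix B.

### 5.1 Full annotation and no annotation

For $U\subseteq[k]$, let $D(U)=\sum_{T\not\subseteq U}\hat f(T)^2$. This is the squared distance from $f$ to the nearest function of the concepts in $U$.

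**Corollary 1 (The two extremes).** *We have*

$$R_{\rm full}\asymp \mathrm{NS}_f\big(\min\{1,d/n\}\big),$$

*and the independent bottleneck attains this order. With $M=\min_U\{D(U)+\tau|U|\}$, we have*

$$M\ \lesssim\ R_{\rm std}\ \lesssim\ M\log(2k).$$

A standard model thus pays for each concept that the head needs. A bottleneck model pays only for the sensitivity of the head to concept mistakes.

### 5.2 Large samples

**Corollary 2 (The value of an annotation).** *Suppose $n$ is large enough that $\mathrm{Inf}_j>2A\tau k^2\log(2k)$ for every $j$. Then*

$$R(n,m)\asymp\sum_{j=1}^k\min\Big\{\frac{d\,\mathrm{Inf}_j}{m_j},\ \frac{\sigma^2d}{n}\Big\},\qquad\text{and in particular}\qquad\frac{R_{\rm full}}{R_{\rm std}}\asymp\frac{\mathrm{Inf}(f)}{k\sigma^2}.$$

This is the analogue, for binary concepts, of Proposition 1 of Koh et al. For learning concept $j$, one annotation is worth about $\sigma^2/\mathrm{Inf}_j$ labels. Table 1 lists three examples.

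*Table 1. Large-sample error ratios for $\sigma=1$. The influences are standard (O'Donnell, 2014).*

| Head | $\mathrm{Inf}(f)$ | $R_{\rm full}/R_{\rm std}$ |
|---|---|---|
| Parity | $k$ | $\Theta(1)$ |
| Majority | $\Theta(\sqrt k)$ | $\Theta(1/\sqrt k)$ |
| Tribes (a nearly balanced OR of ANDs) | $\Theta(\log k)$ | $\Theta((\log k)/k)$ |

### 5.3 The largest possible gain

A fully annotated example carries only $k$ extra bits. For a head of variance one, Corollary 2 limits the large-sample gain to order $\sigma^2k$. At intermediate sample sizes, the gain can be larger.

**Corollary 3 (The largest gain has order $\sigma^2k\log k$).**

*(a) For every nonconstant head,*

$$\frac{R_{\rm std}}{R_{\rm full}}\lesssim\frac{\sigma^2k\log(2k)}{\mathrm{Var}(f)}.$$

*(b) For every $k\ge16$ there is a $\{\pm1\}$-valued head of variance one with the following property. For every $\sigma\ge1$ and all sufficiently large $d$, some $n$ satisfying (1) has $R_{\rm std}/R_{\rm full}\gtrsim\sigma^2k\log k$.*

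The head in (b) is a *gated parity*. Fix $s\ge1$, let $P=\{s+2,\dots,k\}$ be nonempty, and set

$$f_s(c)=\begin{cases}c_1\chi_P(c)&\text{if }c_2=\dots=c_{s+1}=1,\\ c_1&\text{otherwise.}\end{cases} \tag{4}$$

One concept usually decides the label, and a rare exception depends on all the others. Annotations teach those other concepts on every example. Labels bear on them only through the exception, and help only once most of them are known to accuracy about $1/k$.

## 6. Training with partial annotations

Call a learner *two-stage* if it chooses $W\in\mathbb R^{d\times k}$ without looking at the labels and then predicts $h(W^\top x)$, where $h$ may depend on all the data. This class includes the independent and sequential bottlenecks of Koh et al. with linear concept logits and any head.

**Corollary 4 (Limits of two-stage training).**

*(a) Every two-stage learner has worst-case excess error at least $\kappa\Psi(u)$. The independent bottleneck has excess error at most $4\Psi(u)$.*

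*(b) Let $\sigma=1$ and $k\ge16$. There is a head such that, for all sufficiently large $d$, some $n$ satisfying (1) has the following property. With $m_j=n/k$ for every $j$, we have $R(n,m)\lesssim d/n$, while every two-stage learner and every learner that ignores the annotations has worst-case excess error $\gtrsim kd/n$.*

Refitting the head to the predicted concepts therefore gains at most a constant factor in this model. Letting the labels move the concept directions can gain a factor of order $k$.

## 7. Discussion

In the linear model, noiseless concepts help most when they are few relative to the input dimension. For binary concepts in our model, the gain is bounded independently of that dimension. It is large when the head needs many concepts but tolerates mistakes in them. We end with three limitations, each of which suggests further work.

**Unknown heads.** Our lower bounds remain valid when the head is unknown, but our upper bounds use it. With full annotation, a head can be fitted to the pairs $(C_i,Y_i)$. With few annotations, we do not know the optimal cost of learning it.

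**Computation.** The independent bottleneck solves $k$ convex programs. The general learner in Theorem 1 samples from a tempered posterior, and we do not claim that this can be done efficiently. For heads such as parity, low-degree lower bounds suggest that efficient learners need far more labels (Damian et al., 2025). Annotations may be worth more to such learners than Corollary 3 allows for unrestricted ones.

**Other concept distributions.** Orthogonality makes our concepts independent, which both bounds use. Correlated concepts, noisy annotations, and noiseless labels are not characterized here. Our constants are also large, and we have not tried to optimize them.

## A. Matching bounds on the minimax error

**Reduction to a random $B$.** From now on, $B$ is uniformly distributed over matrices with orthonormal columns, unless it is explicitly fixed. A lower bound on the average error is a lower bound on $R$. Conversely, a learner can apply one uniformly random orthogonal map to all training and test inputs. This makes its error at every fixed $B$ equal to its average error. So it suffices to bound average errors.

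We use the constants

$$\kappa_1=\tfrac1{160},\qquad\kappa_2=2^{-12},\qquad\kappa=\frac{\kappa_1\kappa_2}{8},\qquad A=\frac{64}{\kappa_1\kappa_2},$$

and we put $\nu=d-3k$. By (1), $d\ge64k$ and $\nu\ge d/2$. We first prove four lemmas and then combine them.

**Lemma 1 (Symmetric concept mistakes).**

*(a) Let $(C,\widetilde C)$ be a random pair in $\{\pm1\}^k\times\{\pm1\}^k$ whose law is unchanged when any one coordinate is negated in both vectors. If $\mathbb P(C_j\ne\widetilde C_j)\le\delta_j$ for all $j$, then $\mathbb E(f(C)-f(\widetilde C))^2\le4\Psi(\delta)$.*

*(b) The vector $\bar w_j$ fitted to $m_j$ annotations misclassifies concept $j$ on a fresh input with probability at most $d/(m_j+1)$.*

*Proof.* (a) Multiplying both vectors coordinatewise by an independent uniform sign vector preserves their joint law. Averaging over that sign vector first, Parseval's identity gives

$$\mathbb E(f(C)-f(\widetilde C))^2=\sum_T\hat f(T)^2\,\mathbb E\big(\chi_T(C)-\chi_T(\widetilde C)\big)^2.$$

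The last square is at most $4$, and it vanishes unless the vectors differ somewhere in $T$. That event has probability at most $\min\{1,\delta(T)\}$.

(b) This is the usual leave-one-out argument (Vapnik, 1998). The case $m_j=0$ is trivial. Otherwise, consider the shortest feasible vector for $m_j+1$ examples. By the optimality conditions and Carathéodory's theorem for cones, it is a nonnegative combination of at most $d$ active constraint vectors. Deleting any other example leaves it optimal, so that example is classified correctly when left out. Exchangeability gives the bound. ∎

Negating $b_j$ preserves the joint law of $B$ and the inputs. It negates the annotations of concept $j$, and hence $\bar w_j$. If $m_j=0$, we negate the random vector $\bar w_j$ at the same time. The symmetry required in (a) therefore holds for the true and predicted concepts of the independent bottleneck, at both training and test inputs.

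**Lemma 2 (Error of any predictor based on a subspace).** *Fix $B$ and a subspace $V\subseteq\mathbb R^d$, and let $\gamma_j=\operatorname{dist}(b_j,V)$. If $h(x)$ depends only on the orthogonal projection $\Pi x$ of $x$ onto $V$, then*

$$\|h-F_B\|^2\ge\kappa_1\Psi(\gamma).$$

*Proof.* Let $G,H,H''$ be independent $N(0,I_d)$ vectors, and put

$$H'=\Pi H+(I-\Pi)H'',\qquad X=\frac{G+H}{\sqrt2},\qquad X'=\frac{G+H'}{\sqrt2}.$$

Both $X$ and $X'$ are standard Gaussian, and $h(X)=h(X')$. If $C,C'$ are their concept vectors, the triangle inequality gives

$$\mathbb E(f(C)-f(C'))^2\le4\|h-F_B\|^2. \tag{5}$$

Write $g=B^\top G$, $z=B^\top H$, and $z'=B^\top H'$. Then $C_j=\operatorname{sign}(g_j+z_j)$ and $C_j'=\operatorname{sign}(g_j+z_j')$. We bound the left side of (5) from below by averaging over $G$, then $H''$, then $H$.

*Averaging over $G$.* Given $H$ and $H''$, the pairs $(C_j,C'_j)$ are independent across $j$. Let $\phi_j,\phi_j'$ be $C_j,C_j'$ standardized to conditional mean zero and variance one, and let $\rho_j$ be their conditional correlation. A subscript $T$ on $\phi,\phi',\rho$, or on $\mu,v$ below, denotes the product over $j\in T$.

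Indicators of nested events with probabilities $p\le p'$ have squared correlation $p(1-p')/(p'(1-p))$. Hence

$$\rho_j^2=\exp\big(-|\omega(z_j)-\omega(z'_j)|\big),\qquad\omega=\log\frac{\Phi}{1-\Phi},$$

where $\Phi$ is the standard normal distribution function. We have

$$\omega'(x)\ge\frac{\Phi'(|x|)}{1-\Phi(|x|)}=\mathbb E\big[g_1\mid g_1>|x|\big]\ge\sqrt{2/\pi}>\tfrac23.$$

Expand $f(C)=\sum_Ta_T(z)\phi_T$ in the conditionally orthonormal basis $(\phi_T)$. The coefficients depend only on $z$. Since $C'_j$ takes two values, the conditional mean of $\phi_j$ given $C_j'$ is $\rho_j\phi_j'$. So the conditional mean of $f(C)$ given $C'$ is $\sum_Ta_T(z)\rho_T\phi'_T$. No function of $C'$ predicts $f(C)$ better, and therefore

$$\mathbb E_G(f(C)-f(C'))^2\ge\sum_Ta_T(z)^2(1-\rho_T^2)\ge\sum_Ta_T(z)^2\Big(1-e^{-\frac23\sum_{j\in T}|z_j-z'_j|}\Big).$$

*Averaging over $H''$.* Given $H$, the variable $z_j'$ is Gaussian with variance $\gamma_j^2$. Call $j$ *bad* if $|z_j-z'_j|<\gamma_j/4$. Bounding the Gaussian density shows that this has conditional probability at most $1/4$.

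Fix $T$. By Markov's inequality, with conditional probability at least $1/2$, the bad indices in $T$ have total $\gamma$-weight at most $\gamma(T)/2$. In that case $\sum_{j\in T}|z_j-z'_j|\ge\gamma(T)/8$. This step needs no independence among the $z_j'$. Since $\frac12(1-e^{-x/12})\ge\frac1{26}\min\{1,x\}$ for $x\ge0$, we obtain

$$\mathbb E(f(C)-f(C'))^2\ge\frac1{26}\sum_T\mathbb E\big[a_T(z)^2\big]\min\{1,\gamma(T)\}. \tag{6}$$

*Averaging over $H$.* We have $C_j=\mu_j+v_j\phi_j$, where $\mu_j=2\Phi(z_j)-1$ and $v_j=(1-\mu_j^2)^{1/2}$. The $\mu_j$ are independent and uniform on $[-1,1]$. Substituting into the Fourier expansion of $f$ gives $a_T(z)=v_T\sum_{U\supseteq T}\hat f(U)\mu_{U\setminus T}$. Hence

$$\mathbb E\big[a_T(z)^2\big]=\sum_{U\supseteq T}\hat f(U)^2(2/3)^{|T|}(1/3)^{|U\setminus T|}.$$

The sum in (6) thus equals $\sum_U\hat f(U)^2\,\mathbb E\min\{1,\gamma(T_U)\}$, where $T_U$ keeps each element of $U$ independently with probability $2/3$. For $T\subseteq U$ with $\gamma(U)>0$, concavity gives

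$$\min\{1,\gamma(T)\}\ge\frac{\gamma(T)}{\gamma(U)}\min\{1,\gamma(U)\}.$$

So the sum in (6) is at least $\frac23\Psi(\gamma)$. Together with (5), this gives $\|h-F_B\|^2\ge\Psi(\gamma)/156$. ∎

The next lemma shows that annotations locate each direction only to its own resolution, even when the annotations of all concepts are pooled. We write $\log_+x=\max\{0,\log x\}$.

**Lemma 3 (What annotations reveal).** *Let $\delta\in[1/n,1]^k$. Suppose that concept $j$ is annotated on at most $2d/\delta_j$ inputs, which are chosen independently of $B$. Let $V$ be a subspace of dimension at most $k$ computed from the inputs, the annotations, and independent randomness. Put $\gamma_j=\operatorname{dist}(b_j,V)$ and*

$$L=\sum_{j=1}^k\log_+\frac{\kappa_2\delta_j}{\gamma_j}.$$

*Then $\mathbb E\big[\mathbf 1\{L>0\}\,e^{\nu L}\big]\le\frac14$. In particular, all $\gamma_j$ are positive almost surely.*

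*Proof.* First consider a fixed subspace $V_0$ of dimension at most $k$. Given any set of other columns, $b_j$ is uniform on the unit sphere of a subspace $E$ of dimension $N$, where $d-k+1\le N\le d$. Its distance to $V_0$ is at least its distance to the projection of $V_0$ onto $E$. Enlarge that projection to a $k$-dimensional subspace of $E$. The squared distance to this subspace has the $\mathrm{Beta}(\frac{N-k}2,\frac k2)$ distribution. Hence, conditionally on those other columns,

$$\mathbb E\operatorname{dist}(b_j,V_0)^{-\nu}\le\frac{\int_0^1x^{(N-k-\nu)/2-1}(1-x)^{k/2-1}\,dx}{\int_0^1x^{(N-k)/2-1}(1-x)^{k/2-1}\,dx}\le\frac{2/k}{2^{-N/2}\cdot2/k}\le2^{d/2}. \tag{7}$$

For the numerator we used $N-k-\nu\ge2$. For the denominator we kept only $x\ge\frac12$.

Now condition on the inputs and the independent randomness. The annotation string of concept $j$ is a function of $b_j$ alone. Halfspaces through the origin have VC dimension $d$, so by the lemma of Sauer (1972) they produce at most $\sum_{i\le d}\binom{r}{i}$ patterns on $r$ points. The string therefore takes at most $(2e/\delta_j)^d$ values.

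Let $\zeta_j=(\kappa_2\delta_j/\gamma_j)^\nu$, fix a nonempty $J\subseteq[k]$, and condition also on the columns outside $J$. The subspace $V$ then belongs to a fixed list of at most $\prod_{j\in J}(2e/\delta_j)^d$ subspaces. Bound $\prod_{j\in J}\zeta_j$ by its sum over this list, and apply (7) to the columns in $J$ one at a time. This gives

$$\mathbb E\prod_{j\in J}\zeta_j\le\prod_{j\in J}\Big[(2\sqrt2\,e)^d\,\delta_j^{-3k}\,\kappa_2^{\nu}\Big]\le e^{-d|J|},$$

because $\delta_j^{-3k}\le n^{3k}\le e^{d/2}$ and $\kappa_2^\nu\le64^{-d}$.

If $L>0$, then $e^{\nu L}=\prod_{j\in J}\zeta_j$ for the nonempty set $J=\{j:\zeta_j>1\}$. Summing over all nonempty $J$ bounds the required expectation by $(1+e^{-d})^k-1\le\frac14$. ∎

**Lemma 4 (Properties of a minimizer).** *Let $\delta$ minimize (3), and put $\varepsilon=\Psi(\delta)$ and $K=\{j:\delta_j<u_j\}$. Then:*

*(a) $\theta|K|\le\varepsilon$.*

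*(b) $\delta_j\ge\min\{u_j,\theta\}$ for every $j$. In particular, $\delta_j\ge1/n$ when $\theta\ge\tau/64$.*

*(c) $\varepsilon\le2D(U)+2\theta|U|\log(2k)$ for every $U\subseteq[k]$.*

*Proof.* (a) Multiply the coordinates in $K$ by $1+t$, for small $t>0$. This increases $\Psi$ by at most $t\varepsilon$ and decreases the penalty by $\theta|K|\log(1+t)$. Use optimality and let $t\to0$.

(b) Do the same with a single $j\in K$. Now $\Psi$ increases by at most $t\delta_j\mathrm{Inf}_j\le t\delta_j$, so $\delta_j\ge\theta$. For the last claim, note that $u_j\ge1/n$ and $\tau/64\ge d/(64n)\ge1/n$.

(c) Divide the coordinates in $U$ by $2k$ to obtain $\delta'$. For $T\subseteq U$, we have $\delta'(T)=\delta(T)/(2k)\le\frac12\min\{1,\delta(T)\}$. Hence $\Psi(\delta')\le\varepsilon/2+D(U)$. Optimality gives $\varepsilon\le\Psi(\delta')+\theta|U|\log(2k)$, and the claim follows. ∎

**Proof of Theorem 1, lower bound.** Let $\delta$ minimize (3) for $\theta=\tau/64$, and put $\varepsilon=\Psi(\delta)$.

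*Extra annotations.* Reveal concept $j$ on the first $m_j'=\lceil d/\delta_j\rceil$ inputs, drawing further unlabeled Gaussian inputs if $m'_j>n$. Since $m_j'\ge d/u_j\ge m_j$, this can only help the learner. Also $m_j'\le2d/\delta_j$, and $\delta_j\ge1/n$ by Lemma 4(b).

Fit the independent bottleneck $\bar W$ to these annotations. At the input $X_i$, it predicts concept $j$ correctly if $i\le m'_j$. Otherwise it errs with probability at most $\delta_j$, by Lemma 1(b). Lemma 1(a) then gives

$$\mathbb E\big(F_B(X_i)-F_{\bar W}(X_i)\big)^2\le4\varepsilon\qquad(1\le i\le n).$$

*Change of measure.* Let $B'$ be a draw from the posterior of $B$ given all inputs, annotations, and labels. Let $\mathbb P$ be the joint law of $B$, the data, and $B'$. Define $\mathbb Q$ in the same way, except that $Y_i$ is drawn with mean $F_{\bar W}(X_i)$. The rule that generates $B'$ from the data is the same under both laws. By (2) and the chain rule,

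$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathcal I,\qquad\text{where }\mathcal I=8n\varepsilon/\sigma^2.$$

Let $V$ be the column span of $B'$, and define $\gamma$ and $L$ as in Lemma 3. Under $\mathbb Q$, the subspace $V$ is computed from the inputs, the annotations, and independent randomness. So the event $\mathcal E=\{L>2\mathcal I/\nu\}$ satisfies $\mathbb Q(\mathcal E)\le\frac14e^{-2\mathcal I}$.

Data processing gives $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Therefore

$$\mathbb P(\mathcal E)\le\frac{\mathcal I+\log2}{2\mathcal I+\log4}=\frac12.$$

Outside $\mathcal E$, we have $\theta L\le\frac{\sigma^2d}{64n}\cdot\frac{4\mathcal I}{d}=\varepsilon/2$.

*Optimality of $\delta$.* The vector $\tilde\gamma_j=\min\{\delta_j,\gamma_j/\kappa_2\}$ is feasible in (3), and its penalty exceeds that of $\delta$ by $\theta L$. Hence $\Psi(\tilde\gamma)\ge\varepsilon-\theta L$. Outside $\mathcal E$, it follows that

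$$\Psi(\gamma)\ge\Psi(\kappa_2\tilde\gamma)\ge\kappa_2\Psi(\tilde\gamma)\ge\kappa_2\varepsilon/2.$$

The posterior mean of $F_B$ minimizes the average error. Since $B$ and $B'$ are independent and identically distributed given the data, this minimum equals $\frac12\mathbb E\|F_B-F_{B'}\|^2$. The function $F_{B'}$ depends only on the projection onto $V$, so Lemma 2 yields

$$R(n,m)\ge\frac12\cdot\kappa_1\cdot\frac12\cdot\frac{\kappa_2\varepsilon}2=\kappa\varepsilon.\qquad∎$$

**Proof of Theorem 1, upper bound.** Let $\delta$ minimize (3) for $\theta=A\tau$. Define $\varepsilon$ and $K$ as in Lemma 4, and put

$$\Lambda=\sum_{j\in K}\log\frac{u_j}{\delta_j},\qquad\alpha=\frac n{64\sigma^2},\qquad r(W)=\|F_W-F_B\|^2.$$

Our choice of $A$ gives $\alpha\kappa_1\kappa_2\theta=d$. Lemma 4(b) gives $\Lambda\le|K|\log n$.

*The learner.* Let $n_1=\lfloor n/2\rfloor$. Fit $\bar w_j$ to the first $\min\{m_j,n_1\}$ annotations. By Lemma 1(b), it errs on a fresh input with probability at most $2u_j$. Two halfspaces at angle $\beta$ disagree with probability $\beta/\pi$, so

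$$\mathbb E|\bar w_j-b_j|\le2\pi u_j\le7u_j. \tag{8}$$

If $K$ is empty, output $F_{\bar W}$. Its error is at most $4\Psi(2u)\le8\varepsilon$ by Lemma 1(a). Assume from now on that $K$ is nonempty.

Define a distribution $\mathsf p$ on matrices $W$ with independent columns. For $j\notin K$, set $w_j=\bar w_j$. For $j\in K$, give $w_j$ the density on $\mathbb R^d$ proportional to $\exp(-d|w-\bar w_j|/u_j)$. The learner draws $\widetilde W$ from the distribution proportional to

$$\mathsf p(dW)\prod_{i>n_1}p_{F_W(X_i)}(Y_i)^{1/2}$$

and outputs $F_{\widetilde W}$. We analyze it with the localization argument for tempered posteriors (Zhang, 2006; Catoni, 2007).

*A comparison distribution.* For the analysis only, define $\mathsf q$ like $\mathsf p$, but with density proportional to $\exp(-d|w-b_j|/\delta_j)$ for $j\in K$. Since $\delta_j\le u_j$, the triangle inequality bounds the log density ratio in column $j$ by $d\log(u_j/\delta_j)+d|b_j-\bar w_j|/u_j$. By (8),

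$$\mathbb E\,\mathrm{KL}(\mathsf q\|\mathsf p)\le d\Lambda+7d|K|. \tag{9}$$

Under $\mathsf q$, for $j\in K$, the distance $|w_j-b_j|$ has a Gamma distribution with mean $\delta_j$. The angle between $w_j$ and the unit vector $b_j$ is at most $\pi|w_j-b_j|$. So concept $j$ is mispredicted on a fresh input with probability at most $\delta_j$. For $j\notin K$, that probability is at most $2u_j=2\delta_j$. The joint law of $(B,W)$ is unchanged by negating both $b_j$ and $w_j$. Lemma 1(a) therefore gives

$$\mathbb E\,\mathbb E_{\mathsf q}\,r(W)\le8\varepsilon. \tag{10}$$

*A bound on the error.* Let

$$\ell(W)=\sum_{i>n_1}\log\frac{p_{F_B(X_i)}(Y_i)}{p_{F_W(X_i)}(Y_i)},\qquad Z=\mathbb E_{\mathsf p}\,e^{-\ell/2}.$$

Fix $B$ and $W$, and average over the last $n-n_1\ge n/2$ examples. We have $(F_W-F_B)^2/(8\sigma^2)\le\frac12$ pointwise, and $e^{-x}\le1-x/2$ on $[0,1]$. So (2) implies

$$\mathbb E\,e^{-\ell(W)/2}\le\Big(1-\frac{r(W)}{16\sigma^2}\Big)^{n-n_1}\le e^{-2\alpha r(W)},\qquad\tfrac12\mathbb E\,\ell(W)\le64\alpha\,r(W). \tag{11}$$

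The law of $\widetilde W$ has density $e^{-\ell/2}/Z$ with respect to $\mathsf p$. Two applications of Jensen's inequality give

$$\alpha\,\mathbb E\big[r(\widetilde W)\mid B,\text{data}\big]\le\log\mathbb E_{\mathsf p}\,e^{\alpha r-\ell/2}-\log Z,\qquad-\log Z\le\mathrm{KL}(\mathsf q\|\mathsf p)+\tfrac12\mathbb E_{\mathsf q}\,\ell.$$

Take expectations and move the first one inside the logarithm. Given $B$, the distributions $\mathsf p$ and $\mathsf q$ are independent of the last $n-n_1$ examples. Hence (9), (10), and (11) yield

$$\alpha\,\mathbb E\,r(\widetilde W)\le\log\mathbb E\,\mathbb E_{\mathsf p}\,e^{-\alpha r(W)}+d\Lambda+7d|K|+512\alpha\varepsilon. \tag{12}$$

*Cancelling the term $d\Lambda$.* Draw $W$ from $\mathsf p$, and let $V$ be its column span. No labels are used to construct $V$, and concept $j$ contributes at most $d/u_j$ annotations. So Lemma 3 applies with $u$ in place of $\delta$. With $\gamma_j=\operatorname{dist}(b_j,V)$ and $L=\sum_j\log_+(\kappa_2u_j/\gamma_j)$, it gives $\mathbb E\,e^{\nu L}\le5/4$.

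The vector $\tilde\gamma_j=\min\{u_j,\gamma_j/\kappa_2\}$ is feasible in (3) and has penalty $\theta L$. By optimality, $\Psi(\tilde\gamma)+\theta L\ge\theta\Lambda$. Since $\Psi\ge0$, this gives $\Psi(\tilde\gamma)\ge\theta(\Lambda-L)_+$. By Lemma 2,

$$\alpha\,r(W)\ge\alpha\kappa_1\kappa_2\Psi(\tilde\gamma)\ge d(\Lambda-L)_+\ge\nu(\Lambda-L).$$

The logarithm in (12) is therefore at most $-\nu\Lambda+\frac14$. Moreover, (1) gives $(d-\nu)\Lambda\le3k|K|\log n\le d|K|/2$, and $\frac14\le d|K|/2$ because $K$ is nonempty. Thus

$$\alpha\,\mathbb E\,r(\widetilde W)\le8d|K|+512\alpha\varepsilon.$$

Finally, Lemma 4(a) gives $d|K|=\alpha\kappa_1\kappa_2\theta|K|\le\alpha\varepsilon$. Hence $\mathbb E\,r(\widetilde W)\le520\varepsilon$. ∎

## B. Proofs of the corollaries

**Proof of Corollary 1.** With full annotation, $u=\eta\mathbf 1$ for $\eta=\min\{1,d/n\}$. By Lemma 1, the independent bottleneck has average error at most $4\Psi(u)$. It is equivariant under orthogonal maps of the inputs, so its error is the same at every $B$. For $\theta=\tau/64$, Lemma 4(b) gives $\delta_j\ge\eta/64$. Hence $S(\tau/64)\ge\Psi(u)/64$, and Theorem 1 gives the matching lower bound.

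With no annotation, $\delta_j=1$ for $j\notin K$, so $\Psi(\delta)\ge D(K)$. Together with Lemma 4(a), this gives

$$S(\tau/64)\ge\max\{D(K),\tau|K|/64\}\ge M/65.$$

Lemma 4(c) gives $S(A\tau)\lesssim M\log(2k)$. Now apply Theorem 1. ∎

**Proof of Corollary 2.** Let $\theta\in\{\tau/64,A\tau\}$, and let $\delta$ minimize (3). Lemma 4(c) with $U=[k]$ gives

$$\delta_j\mathrm{Inf}_j\le\Psi(\delta)\le2A\tau k\log(2k).$$

Thus $\delta_j<1/k$ for every $j$, and $\Psi$ is linear in a neighborhood of $\delta$. The first-order conditions give $\delta_j=\min\{u_j,\theta/\mathrm{Inf}_j\}$, so

$$S(\theta)=\sum_j\min\{u_j\mathrm{Inf}_j,\theta\}\asymp\sum_j\min\{u_j\mathrm{Inf}_j,\tau\}.$$

Since $\tau<\mathrm{Inf}_j$, we may replace $u_j$ by $d/m_j$ in the last sum. Theorem 1 gives the first claim. For the ratio, take $m_j=n$ and then $m_j=0$, and use $\mathrm{Inf}_j\le1\le\sigma^2$. ∎

**The gated parity.** We record the properties of (4) needed below. Put $q=2^{-s}$. The head $f_s$ is odd in $c_1$, so it has variance one. For a $\{\pm1\}$-valued head, $\mathrm{Inf}_j$ is the probability that negating $c_j$ changes the output. This gives $\mathrm{Inf}_1=1$ and $\mathrm{Inf}_j=q$ for all $j\ge2$.

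If $g$ is the indicator of $c_2=\dots=c_{s+1}=1$, then $f_s=c_1(1-g)+c_1g\chi_P$. So every set in the Fourier support of $f_s$ either avoids $P$ or contains $P$. The squared coefficients of the sets containing $P$ sum to $\mathbb E g^2=q$.

**Proof of Corollary 3.** (a) Corollary 1 gives $R_{\rm full}\gtrsim\min\{1,d/n\}\mathrm{Var}(f)$. Taking $U=[k]$ there gives $R_{\rm std}\lesssim\tau k\log(2k)$. Predicting zero gives $R_{\rm std}\le1$. These three bounds imply the claim.

(b) Take $f_s$ with $s=\lceil\log_2k\rceil$. Then $q\le1/k$, $\mathrm{Inf}(f_s)\le2$, and $p=|P|\ge k/2$. Choose

$$n=\Big\lfloor\frac{\sigma^2d\,p\log p}{128\,q}\Big\rfloor,$$

which satisfies (1) for all sufficiently large $d$. Let $\delta$ minimize (3) with $u=\mathbf 1$ and $\theta=\tau/64$. Our choice of $n$ gives $\theta p\log p\ge2q$.

Suppose that $\delta(P)<1$. By the AM–GM inequality, $\sum_{j\in P}\log(1/\delta_j)\ge p\log p$. Raising all coordinates in $P$ to $1$ would then decrease the penalty by at least $2q$ and increase $\Psi$ by at most $q$. This contradicts optimality.

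Hence $\delta(P)\ge1$, so $\Psi(\delta)\ge q$ and $R_{\rm std}\ge\kappa q$. On the other hand, Lemma 1 gives $R_{\rm full}\le4\,\mathrm{Inf}(f_s)\,d/n\le8d/n$. The ratio is at least $\kappa qn/(8d)\gtrsim\sigma^2k\log k$. ∎

**Proof of Corollary 4.** (a) Apply Lemma 3, with $u$ in place of $\delta$, to the column span of $W$. With probability at least $3/4$ we have $L=0$, which means that $\gamma_j\ge\kappa_2u_j$ for every $j$. On this event, Lemma 2 shows that every function of $W^\top x$ has error at least $\kappa_1\kappa_2\Psi(u)$. This proves the lower bound. The upper bound follows from Lemma 1 and equivariance, as in Corollary 1.

(b) Take $f_s$ with $s=\lceil2\log_2k\rceil$, so that $1/(2k^2)<q\le1/k^2$. Let $n$ be the least multiple of $k$ that exceeds $4Adk^4\log(2k)$. Then (1) holds for all sufficiently large $d$, and Corollary 2 applies. With $m_j=n/k$, it gives

$$R(n,m)\lesssim\frac dn+(k-1)\,q\,\frac{kd}n\le\frac{2d}n,\qquad R_{\rm std}\asymp\frac{kd}n.$$

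By (a), every two-stage learner has worst-case excess error at least $\kappa\Psi(u)\ge\kappa u_1\mathrm{Inf}_1=\kappa kd/n$. ∎
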